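\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,theorem,natbib}

\newcommand{\E}{{\mathsf E}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\imspe}{\mathrm{IMSPE}}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\op}{{\mathrm{op}}}
\newcommand{\proofend}{\hfill$\square$}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theorembodyfont{\rm}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Exact prediction error of random designs\\
for Ornstein--Uhlenbeck and Mat\'ern sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
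The integrated prediction error of a random sheet is known in closed
form only for very special designs, such as grids. For scattered sites
one usually relies on a formula from statistical physics, which treats
the eigenfunctions of the covariance as independent Gaussian variables.
For exact observations on a line this formula is false. We prove that
it is asymptotically exact in every fixed dimension $d\geq 2$ for
separable covariances with power law spectrum and uniform random
designs. The result is uniform in the nugget, down to zero, and allows
a misspecified covariance and measurement error. In particular,
interpolation of noise of variance $\tau^2$ with a product Mat\'ern
kernel of smoothness $\nu$ has limiting error $2\nu\tau^2$. For the
Ornstein--Uhlenbeck sheet, random designs have efficiency $4/\pi^2$
relative to the best linear measurements, whatever the dimension
$d\geq2$. They outperform the dyadic sparse grids, and in the plane they
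outperform every lattice design by an unbounded factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A map of an environmental quantity, such as the methane flux, is
usually produced by kriging from a limited number of measurements. The
same holds for the output of an expensive computer code. To choose the
sites one has to know the integrated mean square prediction error
(IMSPE) that a design will give. For the Ornstein--Uhlenbeck (OU) sheet
this error was calculated on monotonic sets by \citet{BSS13} and on
rectangular grids by \citet{BSS15}, who proved that the equidistant
grid is the best grid. \citet{DMK21} obtained the same conclusion for
the maximal prediction error. These results rest on an explicit inverse
of the covariance matrix, which is not available for scattered sites.
The best possible order of the error is attained by sparse grids
\citep{Woz92,MG98,Rit00}, and many general bounds are known for
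randomly drawn points \citep[see][and the survey of
\citealp{KU26}]{BBC20}. However, orders of magnitude cannot decide
between two good designs.

We consider a stationary field on $\cX=[0,1]^d$ with separable
covariance
\begin{equation}
\label{eq:cov}
K(x,x+h)=\prod_{i=1}^dK_i(h_i),\qquad
K_i(h)=\int_{\mathbb R}f_i(\omega){\mathrm e}^{2\pi{\mathrm i}\omega h}
\dd\omega ,
\end{equation}
where the spectral densities $f_i$ are even, continuous and positive,
and
\begin{equation}
\label{eq:tail}
f_i(\omega)\sim c_i|\omega|^{-p}\quad\text{as }|\omega|\to\infty,
\qquad p>1,\ c_i>0 .
\end{equation}
The OU sheet, $K_i(h)=\exp(-\alpha_i|h|)$, has $p=2$ and
$c_i=\alpha_i/(2\pi^2)$. The product Mat\'ern model of smoothness $\nu$
has $p=2\nu+1$. We also allow the \emph{periodic model}, in which the
integral in \eqref{eq:cov} is replaced by a sum over
$\omega\in{\mathbb Z}$.

The mean IMSPE of a random design, as a function of the sample size, is
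known in machine learning as the learning curve. \citet{Sol99,Sol02}
proposed an approximation to it which uses only the eigenvalues of $K$.
It was developed further by \citet{MO02} and \citet{BCP20}, and
\citet{Mal22} derived from it that interpolation of noisy data leads to
a finite, explicit limiting error. The approximation has been justified
in two situations. In the first, the nugget is much larger than the
kriging variance, so that the randomness of the design averages out
\citep{LG15,LGSL24}. In the second, quadratic forms in the
eigenfunctions are assumed to concentrate, as they do for independent
features and in several high dimensional models \citep{CM24,MS24}.
Kriging of precise measurements in two or three variables belongs to
neither. There, as far as we know, the results for random sites give
rates or bounds up to constants \citep[e.g.,][]{Buc22,BS24}, and for
$d=1$ the predicted constant is wrong (Example \ref{ex:line}).

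In this paper we show that for the model \eqref{eq:cov} the
approximation becomes exact as soon as $d\geq2$. The reason is
geometric. The frequencies which $n$ observations can resolve form a
hyperbolic cross, made of about $(\ln n)^{d-1}$ boxes of different
shapes. The kriging variance at a site therefore depends weakly on many
design points, and it ceases to fluctuate. Section \ref{sec:const}
treats the correctly specified model and Section \ref{sec:miss} the
misspecified one. In Section \ref{sec:comp} we compare random designs
with lattices and sparse grids. The proofs are given in the Appendix.

\section{Random designs for sheets with constant trend}
\label{sec:const}

Let the design points $x_1,x_2,\ldots$ be independent and uniformly
distributed on $\cX$. Denote by $C_n$ the matrix
$(K(x_i,x_j))_{i,j\leq n}$ and let $k(x):=(K(x,x_i))_{i\leq n}$. For a
nugget $\zeta\geq0$ the kriging weights and the covariance of the
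prediction error are
\begin{equation*}
\big(L_1(x),\ldots,L_n(x)\big)^\top:=(C_n+\zeta I)^{-1}k(x),\qquad
\Sigma_n(x,y):=K(x,y)-k(x)^\top(C_n+\zeta I)^{-1}k(y).
\end{equation*}
If the trend is known, then $\imspe=\int_\cX\Sigma_n(x,x)\dd x$.
Throughout, $\zeta$ may depend on $n$ and ranges over $[0,\bar\zeta]$,
where $\bar\zeta>0$ is arbitrary but fixed.

\subsection{The learning curve equation}

Let $T$ be the integral operator on $L^2(\cX)$ with kernel $K$, let
$\lambda_1\geq\lambda_2\geq\ldots$ be its eigenvalues, and put
\begin{equation*}
\cN_j(t):=\sum_k\Big(\frac{\lambda_k}{\lambda_k+t}\Big)^j,\qquad j=1,2.
\end{equation*}
Define $\kappa>0$ as the unique solution of
\begin{equation}
\label{eq:kappa}
n=\cN_1(\kappa)+\frac\zeta\kappa,\qquad\text{and let}\qquad
m:=\cN_1(\kappa),\quad v:=m\kappa,\quad \gamma:=\frac{\cN_2(\kappa)}n .
\end{equation}
Here $m$ is the effective number of resolved frequencies. The number
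$v$ solves the equation
$v=\sum_k\big(\lambda_k^{-1}+n/(\zeta+v)\big)^{-1}$ of \citet{Sol99}.
We write $\kappa_0$ and $v_0=n\kappa_0$ for the values at $\zeta=0$.

\subsection{Prediction error with respect to the IMSPE criterion}

\begin{thm}
\label{thm:imspe}
Consider the model \eqref{eq:cov}--\eqref{eq:tail}, or its periodic
version, with $d\geq2$. Then
\begin{equation}
\label{eq:flat}
\lim_{n\to\infty}\ \sup_{0\leq\zeta\leq\bar\zeta}\
\E\int_\cX\Big|\frac{\Sigma_n(x,x)}v-1\Big|\dd x=0 .
\end{equation}
In particular, $\imspe/v\to1$ in mean and in probability. For exact
observations,
\begin{equation}
\label{eq:v0}
v_0\sim c_1\cdots c_d\bigg(\frac{2^d\varrho_p}{(d-1)!}\bigg)^p\,
\frac{(\ln n)^{p(d-1)}}{n^{p-1}},\qquad\text{where}\qquad
\varrho_p:=\frac{\pi/p}{\sin(\pi/p)} .
\end{equation}
\end{thm}

\begin{rem}
\label{rem:trend}
If a constant trend is estimated by generalized least squares, as in
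\citet{BSS15}, the mean IMSPE increases only by $o(v)$ (see Section
\ref{app:ex}). Thus Theorem \ref{thm:imspe} also holds for ordinary
kriging.
\end{rem}

\begin{ex}
\label{ex:ou}
For the planar OU sheet with covariance
$\exp(-\alpha|h_1|-\beta|h_2|)$ and exact observations, a random design
satisfies
\begin{equation*}
\imspe\sim\frac{\alpha\beta}{\pi^2}\,\frac{(\ln n)^2}n .
\end{equation*}
The error of the best rectangular grid with $n$ points is of order
$n^{-1/2}$.
\end{ex}

\begin{ex}
\label{ex:line}
The condition $d\geq2$ cannot be omitted. For the OU process with
parameter $\alpha$, a short gap of length $\Delta$ between design
points contributes $(1+o(1))\alpha\Delta^2/3$ to the IMSPE. A random
design thus has mean error asymptotic to $2\alpha/(3n)$, while
$v_0\sim\alpha/(2n)$.
\end{ex}

\section{Prediction under a misspecified model}
\label{sec:miss}

Assume now that $K$ and $\zeta$ are only a working model. The
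observations are $Y_i=Z(x_i)+\varepsilon_i$, where $Z$ is a fixed
function or a measurable random field with $\E\|Z\|^2<\infty$, and
$\|\cdot\|$ is the norm of $L^2(\cX)$. The errors $\varepsilon_i$ are
centred and uncorrelated with variance $\tau^2$. The design, $Z$ and
the errors are independent. The predictor is
$\widehat Z:=\sum_iL_iY_i$.

Let
\begin{equation*}
g:=\kappa(T+\kappa)^{-1}Z,\qquad R(x,y):=\E\,g(x)g(y),\qquad
\|R\|_*:=m\|R\|_\op+\operatorname*{ess\,sup}_xR(x,x),
\end{equation*}
where $\|R\|_\op$ is the norm of the integral operator with kernel $R$.
Thus $g$ is the unresolved part of $Z$, and $\|R\|_*$ has the same
order as $\E\|g\|^2$ if $g$ is spread out both in space and in
frequency. To discard rare designs with nearly coincident points we use
the event
\begin{equation*}
\cA_n:=\{C_n+\zeta I\succeq\zeta_nI\},\qquad
\zeta_n:=n^{1-p}\exp\big(-(\ln n)^{3/4}\big),
\end{equation*}
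where $\succeq$ is the positive semidefinite order. This event is
certain if $\zeta\geq\zeta_n$. We write $\E[\xi;\cA]$ for
$\E(\xi{\mathbf 1}_\cA)$.

\begin{thm}
\label{thm:risk}
Under the conditions of Theorem \ref{thm:imspe} there are numbers
$\epsilon_n\to0$, depending only on $K$ and $\bar\zeta$, such that for
all large $n$ and all $\zeta\in[0,\bar\zeta]$, $\tau\geq0$ and $Z$ we
have $\PP(\cA_n)\geq1-\epsilon_n$ and
\begin{equation}
\label{eq:risk}
\bigg|\,\E\big[\|Z-\widehat Z\|^2;\cA_n\big]
-\frac{\E\|g\|^2+\gamma\tau^2}{1-\gamma}\,\bigg|
\leq\epsilon_n\big(\|R\|_*+\gamma\tau^2\big).
\end{equation}
\end{thm}

\begin{cor}
\label{cor:ratio}
Let $T_0$ be the operator with kernel $\E Z(x)Z(y)$. If
$A^{-1}T^b\preceq T_0\preceq AT^b$ for some $A\geq1$ and $1/p<b\leq2$,
then, uniformly in $\zeta$ and $\tau$,
\begin{equation}
\label{eq:ratio}
\E\big[\|Z-\widehat Z\|^2;\cA_n\big]\sim
\frac{\kappa^2\tr\big(T_0(T+\kappa)^{-2}\big)+\gamma\tau^2}{1-\gamma}.
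\end{equation}
This applies to every centred field of the form
\eqref{eq:cov}--\eqref{eq:tail} with exponent $p_0\in(1,p]$. In the
periodic model it applies to periodic fields with $p_0\in(1,2p]$, and
\eqref{eq:ratio} also holds for every fixed function whose Fourier
coefficients satisfy $|z_k|^2\asymp\prod_if_i(k_i)^b$.
\end{cor}

\subsection{Neglected measurement error}

\begin{ex}
\label{ex:noise}
Suppose that noisy data are interpolated, that is, $\zeta=0$ and
$\tau>0$ is fixed. Let $Z$ be as in Corollary \ref{cor:ratio}, or any
function in the reproducing kernel Hilbert space of $K$, for instance
an Arrhenius trend over a range of positive temperatures. Then
\begin{equation*}
\E\big[\|Z-\widehat Z\|^2;\cA_n\big]\to(p-1)\tau^2 .
\end{equation*}
This is the constant of tempered overfitting which \citet{Mal22}
obtained under a Gaussian ansatz. It equals $2\nu\tau^2$ for Mat\'ern
sheets and $\tau^2$ for the OU sheet. It depends neither on the
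dimension $d\geq2$ nor on the correlation parameters.
\end{ex}

\subsection{Misspecified smoothness}

\begin{ex}
\label{ex:smooth}
Take the periodic model with $\zeta=\tau=0$, and let the true field
have exponent $p_0\in(1,2p]$. The ratio of the error \eqref{eq:ratio}
to the error of kriging with the true covariance tends to
\begin{equation*}
\varrho_p^{\,p_0-1}\varrho_{p_0}^{-p_0}\,
\Gamma\Big(\frac{p_0-1}p\Big)\Gamma\Big(2-\frac{p_0-1}p\Big).
\end{equation*}
The limit is $1$ for $p=p_0$, so wrong correlation parameters cost
nothing. Predicting an OU sheet with $\nu=3/2$ multiplies the error by
$3/2$. The opposite mistake multiplies it by $4$.
\end{ex}

\section{Comparisons of designs}
\label{sec:comp}

In this section we consider exact observations of an OU sheet with
known trend.

\subsection{Comparison with lattice designs}

By a lattice design we mean a translate of a subgroup of order $n$ of
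${\mathbb R}^2/{\mathbb Z}^2$, with points taken in $[0,1)^2$. This
class contains the Fibonacci lattices and all other rank-one lattices,
which are recommended as space filling designs
\citep[e.g.,][]{SG26}. For $p>2$ the aliasing argument of
\citet{BKUV17} shows that lattices lose a power of $n$. The OU sheet is
the borderline case, and a finer count is needed.

\begin{thm}
\label{thm:lattice}
For the planar OU sheet there is $c=c(\alpha,\beta)>0$ such that for
large $n$ every lattice design with $n$ points has
$\imspe\geq c(\ln n)^3/n$. Hence the efficiency of the best lattice
design relative to a random design tends to zero.
\end{thm}

\subsection{Comparison with sparse grids}

No choice of $n$ linear measurements has IMSPE below
$\sum_{k>n}\lambda_k$ \citep{Rit00}. We call the limiting ratio of this
bound to the IMSPE the efficiency of a sequence of designs. By Theorem
\ref{thm:imspe} the efficiency of random designs is $4/\pi^2$ for all
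$d\geq2$.

The dyadic sparse grid of level $r$ is the union of the equidistant
grids with steps $2^{-l_1},\ldots,2^{-l_d}$, where
$l_1+\ldots+l_d\leq r$. Asymptotic constants for designs of this type
go back to \citet{MG98}. The efficiency, calculated in Section
\ref{app:ex}, is
\begin{equation}
\label{eq:sparse}
\frac12\Big(\frac{12}{\pi^2}\Big)^d(\ln2)^{2(d-1)} .
\end{equation}
Table \ref{tab1} shows that the structured design is better only on the
line. Its efficiency then decays exponentially in $d$.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
&$d=1$&$d=2$&$d=3$&$d=5$&$d=10$\\ \hline
random design&30.4&40.5&40.5&40.5&40.5\\
dyadic sparse grid&60.8&35.5&20.7&7.1&0.5\\ \hline
\end{tabular}
\end{center}
\caption{Limiting efficiencies (\%) for the OU sheet relative to the
best linear measurements.}
\label{tab1}
\end{table}

\section{Conclusions}

For separable models in two or more variables, the prediction error of
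a random design is determined asymptotically by the scalar equation
\eqref{eq:kappa}. This gives a benchmark for other designs, and it
quantifies the cost of a wrong nugget or a wrong smoothness. It also
shows that the intuition gained on the line is misleading for sheets,
since grids, planar lattices and dyadic sparse grids all predict an OU
sheet less accurately than independent points.

The results have three limitations. First, the small parameter in the
proofs is $(\ln n)^{1-d}$, so convergence may be slow in the plane.
Second, Theorem \ref{thm:risk} gives no relative accuracy for a single
very smooth function observed without noise, because $\|R\|_*$ is then
much larger than $\|g\|^2$. Third, we do not claim that random designs
minimize the IMSPE among all designs.

\appendix
\section{Appendix}

The proofs use the leave-one-out method of random matrix theory
\citep[cf.][]{BZ08,CM24}. Its usual hypothesis is the concentration of
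all quadratic forms in the eigenfunctions. We need only the
concentration of the kriging variance, and obtain it from a Nikolskii
type inequality for hyperbolic crosses \citep[cf.][]{DTU18}. Sections
\ref{app:pre}--\ref{app:small} contain a priori estimates. Sections
\ref{app:imspe} and \ref{app:risk} prove the theorems when the nugget
is at least a fixed fraction of $v_0$, and Section \ref{app:zero}
removes this restriction.

\subsection{Notation and spectral estimates}
\label{app:pre}

We identify kernels with integral operators and bounded functions with
multiplication operators. Thus $A^q(x,y)$ is the kernel of the $q$th
power of $A$, and $\|A\|_{(q)}$ is the Schatten norm. Let $\cH$ be the
reproducing kernel Hilbert space of $K$ on $\cX$, and let
$f(\omega):=\prod_if_i(\omega_i)$. In the periodic model, integrals
over $\omega$ are sums. Constants in $\lesssim$ depend only on $K$,
$\bar\zeta$ and the order of the moment considered. All $o(\cdot)$
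terms are uniform in $\zeta$, $\tau$ and $Z$.

Put $s:=n\kappa=\zeta+v$ and $S_j(x):=\zeta+\Sigma_j(x,x)$. An index
$-i$ means that $x_i$ is omitted from the design. We use the standard
kriging identities
\begin{gather}
L_i=\frac{\Sigma_{-i}(\cdot,x_i)}{S_{-i}(x_i)},\qquad
\Sigma_n(x,y)=\Sigma_{-i}(x,y)-L_i(x)\Sigma_{-i}(x_i,y),
\label{eq:update}\\
\Sigma_n(x,y)=K(x,y)-\sum_iL_i(x)K(x_i,y),\qquad
\|\Sigma_n(\cdot,x)\|_\cH^2\leq\Sigma_n(x,x).
\label{eq:basic}
\end{gather}

By the theorem of \citet{Wid63}, the number of eigenvalues of $K_i$ on
$[0,1]$ exceeding $t$ is asymptotic to $2(c_i/t)^{1/p}$ as $t\to0$. In
the periodic model this is obvious. Counting products of eigenvalues
\citep[see][]{KNN08} gives
\begin{equation}
\label{eq:count}
N(t):=\#\{k:\lambda_k>t\}\sim
\frac{2^d(c_1\cdots c_d)^{1/p}}{(d-1)!}\,
t^{-1/p}\big(\ln t^{-1/p}\big)^{d-1}.
\end{equation}
The measure of $\{f>t\}$ has the same asymptotics. Integration against
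the regularly varying function $N$ yields
\begin{equation}
\label{eq:N12}
\cN_1(t)\sim\varrho_pN(t),\qquad \cN_2(t)\sim(1-1/p)\,\cN_1(t).
\end{equation}
This proves \eqref{eq:v0}. Since $\kappa\leq(\tr T+\bar\zeta)/n$, it
also shows that $m\to\infty$, that $\gamma\sim(1-1/p)m/n$ is bounded
away from $1$, and that
\begin{equation}
\label{eq:small}
\ell:=\kappa^{-1/p}=o(m).
\end{equation}
Relation \eqref{eq:small} requires $d\geq2$. The function
$\varphi(t):=t\cN_1(t)$ is concave with $\varphi'=\cN_2$, so
differentiation of $n\kappa=\zeta+\varphi(\kappa)$ gives
\begin{equation}
\label{eq:deriv}
\frac{\partial\ln\kappa}{\partial\ln n}=-\frac1{1-\gamma},\qquad
\frac{\partial v}{\partial n}=-\frac{\kappa\gamma}{1-\gamma},\qquad
\frac{\partial s}{\partial\zeta}=\frac1{1-\gamma}.
\end{equation}

Let $G_t:=tT(T+t)^{-1}$ and $G:=G_\kappa$. Then $\tr G_t=\varphi(t)$,
and $G_t$ is the reproducing kernel for the squared norm
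$\|h\|_\cH^2+t^{-1}\|h\|^2$.

\begin{lem}
\label{lem:G}
For small $t>0$, uniformly in $x$, the following hold.
\begin{itemize}
\item[(a)] $G_t(x,x)\asymp\varphi(t)$ and
$\int|G_t(x,x)-\varphi(t)|\dd x=o(\varphi(t))$. The bound
$G_t(x,x)\lesssim\varphi(t)$ holds for all $t>0$.
\item[(b)] $G_t^2(x,x)\leq(1-c)\,t\,G_t(x,x)$ for a constant $c>0$.
\item[(c)] $\int|h|^{2q}\lesssim
t^{-(q-1)/p}\big(\|h\|^2+t\|h\|_\cH^2\big)^q$ for all $h\in\cH$ and each
fixed $q\geq2$.
\end{itemize}
\end{lem}

\noindent\emph{Proof.}
In the non-periodic model $\cH$ is the tensor power of the Sobolev
space $H^{p/2}[0,1]$. The tensor power of an extension operator bounded
on both $L^2$ and $H^{p/2}$ extends $h\in\cH$ to ${\mathbb R}^d$ so
that its Fourier transform satisfies
\begin{equation}
\label{eq:ext}
\int(1+t/f)|\hat h|^2\dd\omega\lesssim\|h\|^2+t\|h\|_\cH^2 .
\end{equation}
In the periodic model \eqref{eq:ext} is Parseval's identity.

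(a) Put $\varphi_\infty(t):=\int tf/(f+t)\dd\omega\sim\varphi(t)$. We
have $G_t(x,x)=\sup_hh(x)^2/(\|h\|_\cH^2+t^{-1}\|h\|^2)$. By
\eqref{eq:ext} and the Cauchy--Schwarz inequality this is
$\lesssim\varphi_\infty(t)$. It is at least $\varphi_\infty(t)$, because
restriction to $\cX$ decreases both norms. Its integral is
$\varphi(t)$, so (a) follows. For $t$ bounded away from zero use
$G_t\preceq T$.

(b) The function $t\mapsto G_t(x,x)$ is concave with derivative
$G_t^2(x,x)/t^2$. Hence
\begin{equation*}
G_{\delta t}(x,x)\leq G_t(x,x)-(1-\delta)G_t^2(x,x)/t .
\end{equation*}
Since $\varphi(\delta t)\sim\delta^{1-1/p}\varphi(t)$, part (a) shows
that the left side is at least $2\delta G_t(x,x)$ for a small fixed
$\delta$.

(c) Let $a:=\frac12-\frac1{2q}$ and $r(\omega):=\prod_i(1+|\omega_i|)$.
The embedding $H^a\subset L^{2q}$, applied in each variable with
Minkowski's inequality, gives
$\|h\|_{L^{2q}}^2\lesssim\int r^{2a}|\hat h|^2$. Now use
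$r^{2a}\leq t^{-2a/p}(1+tr^p)$, $r^p\asymp1/f$ and \eqref{eq:ext}.
\proofend

\subsection{Upper bounds for the error covariance}
\label{app:large}

We need two facts about an operator $A\succeq0$ and an integer
$q\geq2$. First, if $0\preceq B\preceq A$, then Jensen's inequality in
an eigenbasis of $B$ gives $\tr B^q\leq\tr BA^{q-1}$. For
$B=A-u\otimes u$ this reads
\begin{equation}
\label{eq:drop}
\tr A^q-\tr B^q\geq\langle A^{q-1}u,u\rangle .
\end{equation}
Second, $j\mapsto A^j(x,x)$ is log-convex. In particular,
\begin{equation}
\label{eq:logc}
A^q(x,x)\leq\big(A^{q+1}(x,x)\big)^{1-1/q}A(x,x)^{1/q}.
\end{equation}
The recursions below resemble the trace recursion used by
\citet{CETW22} for randomly pivoted Cholesky factorization.

\begin{lem}
\label{lem:large}
For each integer $q\geq2$, large $n$ and all $j\geq n/2$,
\begin{equation*}
\sup_x\E\,\Sigma_j(x,x)^q\lesssim v^q,\qquad
\E\tr\Sigma_j^q\lesssim m\kappa^q .
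\end{equation*}
Consequently, the function
$w_j(x):=1+\Sigma_j(x,x)/v+\Sigma_j^2(x,x)/(v\kappa)$ satisfies
$\E\int w_j^q\lesssim1$.
\end{lem}

\noindent\emph{Proof.}
Write $|\xi|_q:=(\E|\xi|^q)^{1/q}$ and $n(t):=\cN_1(t)+\zeta/t$. Choose
$A_1\geq1$ with $G_t(x,x)\leq A_1\varphi(t)$. For $0<a\leq\tr T$ define
$t_a$ by $A_1\varphi(t_a)=a/4$. We show that if
$\sup_x|\Sigma_j(x,x)|_q\leq a$, then $O(n(t_a))$ further points reduce
this supremum to $a/2$.

Fix $x$ and put $t:=t_a$, $h:=\Sigma_j(\cdot,x)$ and $\xi_j:=h(x)$. By
the reproducing property of $G_t$ and \eqref{eq:basic},
\begin{equation*}
\xi_j=\langle h,G_t(\cdot,x)\rangle_\cH+t^{-1}\langle h,G_t(\cdot,x)\rangle
\leq\frac{\xi_j}2+\frac a8+t^{-1}\langle h,G_t(\cdot,x)\rangle .
\end{equation*}
Therefore $(\xi_j-a/4)_+^2\leq4DB$, where $D:=\int h^2/S_j$ and
$B:=t^{-2}\int S_j(y)G_t(y,x)^2\dd y$. By \eqref{eq:update}, $D$ is the
conditional mean of $\xi_j-\xi_{j+1}$. By Minkowski's inequality,
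$|B|_q\leq(\zeta+a)a/(4t)\lesssim a\,n(t)$. As long as
$|\xi_j|_q\geq a/2$, H\"older's inequality gives
\begin{equation*}
\E\xi_j^q-\E\xi_{j+1}^q\geq\E\,\xi_j^{q-1}D
\geq\frac{\big|(\xi_j-a/4)_+\big|_q^{q+1}}{4|B|_q}
\gtrsim\frac{a^q}{n(t)} .
\end{equation*}
This proves the halving claim.

By concavity, $t_{a/2}\leq t_a/2$. By \eqref{eq:count} and
\eqref{eq:N12}, $n(At)\lesssim A^{-1/p}n(t)$ for $A\geq1$ and bounded
$At$. Start from $a=\tr T$ and halve as long as $t_a\geq A\kappa$. This
takes $O(A^{-1/p}n)$ points, which is less than $n/4$ for a large
constant $A$. At the end $a\leq4A_1\varphi(A\kappa)\lesssim v$. The
first bound thus holds for all $j\geq n/4$.

Next, put $\tau_j:=\E\tr\Sigma_j^q$ and
$b_j:=\E\int\Sigma_j^{q+1}(y,y)/S_j(y)\dd y$. By \eqref{eq:update} and
\eqref{eq:drop}, $\tau_j-\tau_{j+1}\geq b_j$. By \eqref{eq:logc},
H\"older's inequality and the first bound,
\begin{equation*}
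\tau_j\leq b_j^{1-1/q}\Big(\E\int S_j(y)^{q-1}\Sigma_j(y,y)\dd y\Big)^{1/q}
\lesssim b_j^{1-1/q}(s^{q-1}v)^{1/q},\qquad j\geq n/4 .
\end{equation*}
Hence $(\tau_j/v)^{-1/(q-1)}$ increases by at least a constant multiple
of $1/s$ at each step. For $j\geq n/2$ we get
$\tau_j\lesssim v(s/n)^{q-1}=m\kappa^q$. The last statement follows
from $\big(\Sigma_j^2(x,x)\big)^{2q}\leq
\Sigma_j^{2q+1}(x,x)\Sigma_j(x,x)^{2q-1}$ by taking square roots and
applying the Cauchy--Schwarz inequality. \proofend

\medskip
Lemma \ref{lem:G}(c) and \eqref{eq:basic} give the estimate which
produces concentration:
\begin{equation}
\label{eq:L4}
\int\Sigma_j(x,y)^4\dd y\lesssim\ell\,\big(v\kappa\,w_j(x)\big)^2 .
\end{equation}

\subsection{Small eigenvalues of the covariance matrix}
\label{app:small}

\begin{lem}
\label{lem:small}
We have $\PP(C_n\succeq\zeta_nI)\to1$, and
$\E\tr(C_n+\zeta_nI)^{-q}\lesssim nv_0^{-q}$ for each integer $q\geq2$.
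\end{lem}

\noindent\emph{Proof.}
Let $\sigma$ be the kriging variance, with zero nugget, at a uniform
random site $x$ given $2n$ further uniform points.

\emph{Step 1: empty boxes.}
Let $0<t\leq1$ and $J\geq2$ satisfy $t^{J-2}\geq1/n$. For $0\leq j<J$
put $a_j:=t^j$ and $b_j:=t^{1-j}/n$. We say that a point blocks the
shape $j$ at $x$ if its first two coordinates differ from those of $x$,
modulo $1$, by less than $a_j$ and $b_j$, respectively. The shapes
blocked by one point form an interval. A given interval of $l$ shapes
is blocked by a given point with probability at most $4t^l/n$. If all
shapes are blocked, then $\{0,\ldots,J-1\}$ splits into intervals
blocked by distinct points. A union bound over the splittings and the
points shows that this has probability at most $(16t)^J$.

Take a smooth positive definite function $\psi$ supported in $(-1,1)$
with $\psi(0)=1$, and periodize its dilates in the periodic model.
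Since $a^p\hat\psi(a\omega)\lesssim f_i(\omega)$ for $a\leq1$, the
kernel $K$ dominates
\begin{equation*}
c\,(t/n)^{p-1}\psi(h_1/a_j)\,\psi(h_2/b_j)\prod_{i\geq3}K_i(h_i).
\end{equation*}
So the covariance matrix of any design dominates a constant multiple of
$(t/n)^{p-1}$ times the coordinate projection onto the points at which
no other point blocks the shape $j$.

Choose $t=\exp(-(\ln n)^{2/3})$ and $J=2+\lfloor(\ln n)^{1/3}\rfloor$.
Then $n(16t)^J\leq16^Jt\to0$, so with probability tending to one every
design point has an unblocked shape. Averaging over $j$, the smallest
eigenvalue of $C_n$ is then $\gtrsim(t/n)^{p-1}/J$, which exceeds
$\zeta_n$ for large $n$. This proves the first statement.

For fixed $J$ the same argument gives
$\PP\big(\sigma<c'(t/n)^{p-1}\big)\leq(16t)^J$ for
$n^{-1/J}\leq t\leq1$. Since $n^{1-p}/\zeta_n=n^{o(1)}$ and $J$ is
arbitrary,
\begin{equation}
\label{eq:crude}
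\text{all moments of }n^{1-p}/(\zeta_n+\sigma)\text{ are bounded.}
\end{equation}

\emph{Step 2: the logarithmic factor.}
Let $H$ be the stationary kernel with spectral density
$\min(f,\delta\kappa_0)$, and let $\chi:=H(x,x)$. Then
$\chi\geq\varphi_\infty(\delta\kappa_0)\sim\delta^{1-1/p}v_0$. We can
therefore fix $\delta\in(0,1)$ such that
$2n\delta\kappa_0\leq\chi/32$ for large $n$. Functions in the
reproducing kernel Hilbert space of $H$ satisfy
$\|h\|^2\leq\delta\kappa_0\|h\|_H^2$ and $\|h\|_\cH\leq\|h\|_H$.

Let $H_i$ be the error covariance for $H$ after $i$ exact observations.
Then $\sigma\geq H_{2n}(x,x)$ and
\begin{equation*}
\chi-H_{2n}(x,x)=\sum_{i\leq2n}\phi_i(x)^2,\qquad
\phi_i:=\frac{H_{i-1}(\cdot,x_i)}{H_{i-1}(x_i,x_i)^{1/2}},\qquad
\|\phi_i\|_H=1 .
\end{equation*}
Put $\pi_n:=\PP(H_{2n}(x,x)<\chi/2)$. Call $i$ bad if
$H_{i-1}(x_i,x_i)<\chi/2$, which has probability at most $\pi_n$. The
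bad terms have total mean at most
$2n\pi_n\delta\kappa_0\leq\pi_n\chi/32$. The other terms sum to at most
$2\chi\sum_i\eta_i$, where $\eta_i:=H_{i-1}(x,x_i)^2/\chi^2$. By
Markov's inequality,
\begin{equation*}
\pi_n\leq\frac{\pi_n}8+\PP\Big(\sum_i\eta_i\geq\frac18\Big).
\end{equation*}
Given $x,x_1,\ldots,x_{i-1}$, the mean of $\eta_i$ is at most
$\delta\kappa_0/\chi\leq1/(64n)$. By Lemma \ref{lem:G}(c), its $q$th
moment is $\lesssim\epsilon^{q-1}/n$, where
$\epsilon:=\kappa_0^{-1/p}/n\asymp(\ln n)^{1-d}$. Rosenthal's
martingale inequality \citep[Section 2.4]{HH80} now gives
$\pi_n\lesssim\epsilon^{q/2}$ for every $q$.

Thus $\PP(\sigma<\chi/2)$ decays faster than every power of $\ln n$,
and $\chi\gtrsim v_0$. Since $v_0\asymp n^{1-p}(\ln n)^{p(d-1)}$,
relation \eqref{eq:crude} and the Cauchy--Schwarz inequality show that
\begin{equation}
\label{eq:negmom}
\text{all moments of }v_0/(\zeta_n+\sigma)\text{ are bounded.}
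\end{equation}

\emph{Step 3: deleting points.}
For $n\leq j\leq2n$ put $\Theta_j:=(C_j+\zeta_nI)^{-1}$ and
$\tau_j:=\E\tr\Theta_j^q$. The reciprocal of $(\Theta_j)_{11}$ is a
conditional variance, and it is stochastically at least
$\zeta_n+\sigma$. Deleting $x_1$ replaces $\Theta_j$ by its Schur
complement with respect to this entry. By \eqref{eq:drop},
\eqref{eq:logc}, \eqref{eq:negmom} and exchangeability,
\begin{equation*}
\tau_j-\tau_{j-1}\geq
b_j:=\E\frac{(\Theta_j^{q+1})_{11}}{(\Theta_j)_{11}},\qquad
\frac{\tau_j}j\lesssim\frac{b_j^{1-1/q}}{v_0}.
\end{equation*}
Each deletion therefore increases $\tau_j^{-1/(q-1)}$ by at least a
constant multiple of $(v_0/n)^{q/(q-1)}$. After $n$ deletions we obtain
$\tau_n\lesssim nv_0^{-q}$. \proofend

\subsection{Proof of Theorem \ref{thm:imspe} for $\zeta\geq zv_0$}
\label{app:imspe}

Here and in Section \ref{app:risk} we fix $z\in(0,1)$ and assume
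$\zeta\geq zv_0$. Constants may depend on $z$. By \eqref{eq:deriv},
$\zeta\asymp s$. Write $\Sigma:=\Sigma_{n-1}$, $S:=S_{n-1}$ and
\begin{equation*}
U:=s/S,\qquad u:=s/\E S .
\end{equation*}
Then $U\lesssim1$, and $u\asymp1$ by Lemma \ref{lem:large}. By
\eqref{eq:update}, the operator $\Delta:=\E(\Sigma-\Sigma_n)\succeq0$
has trace $\lesssim v\kappa/s=v/n$. It is thus enough to prove
\eqref{eq:flat} for $\Sigma$.

\emph{Step 1: concentration.}
The Efron--Stein inequality, \eqref{eq:update}, \eqref{eq:L4} and
\eqref{eq:small} give
\begin{equation}
\label{eq:conc}
\int\Var\,\Sigma(x,x)\dd x
\leq\frac n{\zeta^2}\,\E\iint\Sigma_{n-2}(x,y)^4\dd x\dd y
\lesssim v^2\,\frac\ell n=o(v^2).
\end{equation}
In particular, $\E\|U-u\|^2\to0$.

\emph{Step 2: the mean.}
Let $\widetilde G:=T(I+uT/\kappa)^{-1}$, the reproducing kernel for
$\|h\|_\cH^2+\kappa^{-1}\int uh^2$. It is dominated by a constant
multiple of $G$, and
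\begin{equation}
\label{eq:ward}
\kappa^{-1}\int\widetilde G(x,y)^2u(y)\dd y\leq\widetilde G(x,x)\lesssim v.
\end{equation}
Taking expectations in \eqref{eq:basic} and using \eqref{eq:update}, we
get $\E\Sigma_n+\kappa^{-1}\E(\Sigma U)T=T$. Multiplication on the
right by $(I+uT/\kappa)^{-1}=I-u\widetilde G/\kappa$ yields
\begin{equation*}
\E\Sigma-\widetilde G=-\kappa^{-1}\E\big(\Sigma(U-u)\big)\widetilde G
+\Delta\big(I-u\widetilde G/\kappa\big).
\end{equation*}
Now $\E\|\Sigma\|_{(2)}^2\lesssim v\kappa$, and
$\|(U-u)\widetilde G\|_{(2)}^2\lesssim v\kappa\|U-u\|^2$ by
\eqref{eq:ward}. Hence
\begin{equation}
\label{eq:mean}
\|\E\Sigma-\widetilde G\|_{(1)}=o(v).
\end{equation}
The trace norm bounds the $L^1$ norm of the diagonal. So, in
$L^1(\cX)$,
\begin{equation}
\label{eq:diag}
\zeta+\widetilde G(x,x)=s/u(x)+o(s),\qquad \zeta+G(x,x)=s+o(s),
\end{equation}
where the second relation is Lemma \ref{lem:G}(a).

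\emph{Step 3: stability.}
Put $Q:=\int(u-1)^2/u$. We multiply the identity
$G-\widetilde G=\kappa^{-1}\widetilde G(u-1)G$ by $u-1$ and take the
trace. By \eqref{eq:diag}, the Cauchy--Schwarz inequality,
\eqref{eq:ward} and Lemma \ref{lem:G}(b),
\begin{align*}
sQ+o(s)&=\kappa^{-1}\iint\big(u(x)-1\big)\widetilde G(x,y)\sqrt{u(y)}
\cdot\frac{u(y)-1}{\sqrt{u(y)}}\,G(y,x)\dd x\dd y\\
&\leq\Big(\int(u-1)^2\,\widetilde G(x,x)\dd x\Big)^{1/2}
\Big((1-c)\int\frac{(u-1)^2}u\,G(y,y)\dd y\Big)^{1/2}\\
&\leq\sqrt{1-c}\;sQ+o(s).
\end{align*}
Thus $Q\to0$, and the same identity gives
$\|G-\widetilde G\|_{(1)}\lesssim v\|u-1\|=o(v)$. Together with
\eqref{eq:conc}, \eqref{eq:mean} and Lemma \ref{lem:G}(a), this proves
\eqref{eq:flat} for $\zeta\geq zv_0$. It also proves that
$\E\int|U-1|^q\to0$ for every $q$. \proofend

\subsection{Proof of Theorem \ref{thm:risk} for $\zeta\geq zv_0$}
\label{app:risk}

The event $\cA_n$ is now certain for large $n$. We may assume
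$\|R\|_*<\infty$.

\emph{Step 1: size of the kriging weights.}
Let
$V(x):=n\E\big(\|L_1\|^2\mid x_1=x\big)=n\E\big(\Sigma^2(x,x)/S(x)^2\big)$.
We claim that
\begin{equation}
\label{eq:V}
\int\Big|V(x)-\frac\gamma{1-\gamma}\Big|\dd x=o(m/n)=o(\gamma).
\end{equation}
Fix a small $a>0$, and let $n\leq j\leq n':=\lfloor(1+a)n\rfloor$. By
Section \ref{app:imspe} and \eqref{eq:deriv},
$\E\tr(\Sigma-\Sigma_j)\lesssim av$ for large $n$. Since
$0\preceq\Sigma-\Sigma_j\preceq\Sigma$,
\begin{equation}
\label{eq:HS}
\E\|\Sigma-\Sigma_j\|_{(2)}^2\leq
\big(\E\tr(\Sigma-\Sigma_j)\big)^{1/2}\big(\E\tr\Sigma^3\big)^{1/2}
\lesssim\sqrt a\,v\kappa .
\end{equation}
Also $\E\|s/S_j-1\|^2\lesssim a$. By Lemma \ref{lem:large} and the
Cauchy--Schwarz inequality we obtain, in $L^1(\cX)$,
\begin{equation*}
\E(\Sigma_j-\Sigma_{j+1})(x,x)=\E\int\frac{\Sigma_j(x,y)^2}{S_j(y)}\dd y
=\frac{\E\Sigma^2(x,x)}s+O\Big(a^{1/4}\frac vn\Big).
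\end{equation*}
Sum over $n\leq j<n'$. By Section \ref{app:imspe} and
\eqref{eq:deriv}, the left sides add up to
\begin{equation*}
\big(1+O(a)\big)\,an\,\frac{\kappa\gamma}{1-\gamma}+o(v).
\end{equation*}
Divide by $as$, and let first $n\to\infty$ and then $a\to0$. This shows
that $ns^{-2}\E\Sigma^2(x,x)=\gamma/(1-\gamma)+o(m/n)$ in $L^1(\cX)$.
Since $U\to1$ in all moments, \eqref{eq:V} follows.

\emph{Step 2: decomposition of the error.}
Since $Z=g+Tg/\kappa$, relation \eqref{eq:basic} implies
\begin{equation}
\label{eq:decomp}
Z-\widehat Z=g-\sum_iL_i\big(g(x_i)+\varepsilon_i\big)
+\kappa^{-1}\Sigma_ng .
\end{equation}
The part containing the $\varepsilon_i$ is orthogonal in mean to the
rest. By \eqref{eq:V} it contributes
$\tau^2\int V=(1+o(1))\gamma\tau^2/(1-\gamma)$.

Let $\E_i$ denote integration over $x_i$. The rest equals
$g-\sum_iD_i-\Upsilon$, where
\begin{equation*}
D_i:=(I-\E_i)\big(L_ig(x_i)\big),\qquad
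\Upsilon:=\frac1{n\kappa}\sum_i\big(\Sigma_{-i}U_{-i}-\Sigma_n\big)g,
\qquad U_{-i}:=s/S_{-i}.
\end{equation*}
For an operator $A$ independent of $Z$ we have
$\E\|Ag\|^2\leq\|R\|_\op\E\|A\|_{(2)}^2$. By Lemma \ref{lem:large},
\begin{equation*}
\E\|\Sigma(U-1)\|_{(2)}^2=o(m\kappa^2),\qquad
\E\|\Sigma-\Sigma_n\|_{(2)}^2\lesssim\kappa^2 .
\end{equation*}
So $\E\|\Upsilon\|^2=o(\|R\|_*)$. In the same way,
$n\E\|\E_1L_1g(x_1)\|^2\lesssim\|R\|_*/n$. Therefore
\begin{equation*}
n\E\|D_1\|^2=\int V(x)R(x,x)\dd x+o(\|R\|_*)
=\frac\gamma{1-\gamma}\,\E\|g\|^2+o(\|R\|_*).
\end{equation*}
Since $\E\langle g,D_i\rangle=0$, the estimate \eqref{eq:risk} will
follow from
\begin{equation}
\label{eq:cross}
n^2\,\E\langle D_1,D_2\rangle=o(\|R\|_*).
\end{equation}

\emph{Step 3: the cross terms.}
In this step $\Sigma$, $S$ and $w$ refer to the design without $x_1$
and $x_2$. Put
\begin{equation*}
L_i^\circ:=\frac{\Sigma(\cdot,x_i)}{S(x_i)}\quad(i=1,2),\qquad
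\rho:=L_1^\circ(x_2)L_2^\circ(x_1)\lesssim\frac{\Sigma(x_1,x_2)^2}{s^2}.
\end{equation*}
Updating the predictor by the observation at $x_2$ gives
$L_1=L_1^\circ-L_1^\circ(x_2)L_2$, and symmetrically for $L_2$. By
\eqref{eq:update},
\begin{equation*}
\zeta\|L_1\|\leq\|\Sigma(\cdot,x_1)\|+|L_2^\circ(x_1)|\,\|\Sigma(\cdot,x_2)\|,
\qquad L_2^\circ(x_1)^2\leq\Sigma(x_1,x_1)/\zeta .
\end{equation*}
This proves the first of the bounds
\begin{equation}
\label{eq:pair}
\|L_i\|^2\lesssim\frac{w(x_1)w(x_2)}n\quad(i=1,2),\qquad
\E\Big(\frac{\Sigma(x_1,x_2)^2}{s^2}\,w(x_1)^qw(x_2)^q\Big)\lesssim\frac1n.
\end{equation}
For the second, use $w(x_1)^qw(x_2)^q\leq w(x_1)^{2q}+w(x_2)^{2q}$,
integrate out the other point and apply Lemma \ref{lem:large}.

Define
\begin{equation*}
F_1:=(L_1-L_1^\circ)g(x_1)=-L_1^\circ(x_2)g(x_1)L_2
=-L_1^\circ(x_2)g(x_1)L_2^\circ+\rho\,g(x_1)L_1,
\end{equation*}
and define $F_2$ symmetrically. The projections $\E_1$ and $\E_2$
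commute, and $(I-\E_1)(I-\E_2)$ annihilates $L_1^\circ g(x_1)$ and
$L_2^\circ g(x_2)$. Hence
\begin{equation*}
\E\langle D_1,D_2\rangle=\E\big\langle(I-\E_1)F_1,(I-\E_2)F_2\big\rangle .
\end{equation*}
By \eqref{eq:pair}, $\E\|F_1\|^2\lesssim\|R\|_*/n^2$. Further,
\begin{equation*}
\E_1F_1=-\big\langle\Sigma(\cdot,x_2)/S,\,g\big\rangle L_2^\circ
+\E_1\big(\rho\,g(x_1)L_1\big).
\end{equation*}
The first term has mean squared norm
$\lesssim\|R\|_\op(v\kappa/s^2)^2\leq\|R\|_*/n^3$. The squared norm of
the second is at most $\E_1\rho\cdot\E_1(\rho\,g(x_1)^2\|L_1\|^2)$, and
$\E_1\rho\lesssim w(x_2)/n$. By \eqref{eq:pair} its mean is also
$\lesssim\|R\|_*/n^3$. It follows that
\begin{equation*}
\E\langle D_1,D_2\rangle
=\E\big(\rho\,\langle L_1,L_2\rangle R(x_1,x_2)\big)
+O\big(n^{-5/2}\|R\|_*\big).
\end{equation*}
Finally, $\|R(\cdot,x)\|^2\leq\|R\|_\op R(x,x)\leq\|R\|_*^2/m$. By
\eqref{eq:pair}, the Cauchy--Schwarz inequality and \eqref{eq:L4}, the
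absolute value of the main term is
\begin{equation*}
\lesssim\frac1{ns^2}\,\E\int w(x)^2\Big(\int\Sigma(x,y)^4\dd y\Big)^{1/2}
\|R(\cdot,x)\|\dd x\lesssim\frac{\sqrt{\ell m}}{n^3}\,\|R\|_* .
\end{equation*}
Since $\ell=o(m)$ and $m\leq n$, this proves \eqref{eq:cross}.
\proofend

\subsection{Proofs of Theorems \ref{thm:imspe} and \ref{thm:risk} for
small nuggets}
\label{app:zero}

By Lemma \ref{lem:small}, $\PP(\cA_n)\to1$ uniformly in $\zeta$. Let
$0\leq\zeta<\zeta':=zv_0$, and mark the quantities belonging to
$\zeta'$ by a prime. In this section the constants do not depend on
$z$, and $n$ is large depending on $z$. By \eqref{eq:deriv},
$\kappa,\kappa'=(1+O(z))\kappa_0$. Hence $m\asymp m'\asymp n$ and
$\gamma\asymp1$, while $v'/v$ and $\gamma'/\gamma$ are $1+O(z)$. Also
\begin{equation*}
g'=g+\frac{\kappa'-\kappa}{\kappa\kappa'}\,G_{\kappa'}g ,
\end{equation*}
so $\E\|g'\|^2=(1+O(z))\E\|g\|^2$. By Lemma \ref{lem:G},
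$\|R'\|_*\lesssim\|R\|_*$. Put $W:=\|R\|_*+\tau^2$.

Let ${\mathbf L}:{\mathbb R}^n\to L^2(\cX)$ have columns $L_i$. With
$M:={\mathbf L}'^*{\mathbf L}'$ and
$B:=(\zeta'-\zeta)(C_n+\zeta I)^{-1}$, the resolvent identity gives
\begin{equation*}
{\mathbf L}={\mathbf L}'(I+B),\qquad
\Sigma_n'-\Sigma_n=(\zeta'-\zeta){\mathbf L}'(I+B){\mathbf L}'^* .
\end{equation*}
The part of the error covariance due to the nugget satisfies
$\zeta'{\mathbf L}'{\mathbf L}'^*\preceq\Sigma_n'$. On $\cA_n$ we have
$C_n+\zeta I\succeq\frac12(C_n+\zeta_nI)$. Lemmas \ref{lem:large} and
\ref{lem:small} therefore imply
\begin{equation}
\label{eq:MB}
\E\|M\|_{(q)}^q\lesssim n(zn)^{-q},\qquad
\E\big[\|B\|_{(q)}^q;\cA_n\big]\lesssim nz^q .
\end{equation}
By \eqref{eq:V}, $\E\tr M\lesssim1$. Consequently,
\begin{equation}
\label{eq:trdiff}
\E\big[\tr(\Sigma_n'-\Sigma_n);\cA_n\big]
\leq zv_0\,\E\big[\tr M+\|M\|_{(2)}\|B\|_{(2)};\cA_n\big]\lesssim zv_0 .
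\end{equation}
The complement of $\cA_n$ contributes at most
$\E[\tr\Sigma_n';\cA_n^c]=o(v_0)$, by Lemma \ref{lem:large}. As
$\Sigma_n\preceq\Sigma_n'$ and $z$ is arbitrary, Theorem
\ref{thm:imspe} follows.

Identity \eqref{eq:decomp} remains true with $\kappa'$ and $g'$ in
place of $\kappa$ and $g$. With
$y:=(g'(x_i)+\varepsilon_i)_{i\leq n}$ it gives
\begin{equation*}
\widehat Z-\widehat Z'={\mathbf L}'By+(\Sigma_n'-\Sigma_n)g'/\kappa' .
\end{equation*}
Given the design, $y$ has the second moment matrix
$P:=(R'(x_i,x_j))_{i,j}+\tau^2I$, and
\begin{equation*}
\E\|P\|_{(2)}^2\lesssim nW^2+n^2\|R'\|_\op\tr R'\lesssim nW^2 .
\end{equation*}
By H\"older's inequality and \eqref{eq:MB},
\begin{equation*}
\E\big[\|{\mathbf L}'By\|^2;\cA_n\big]\leq
\E\big[\|B\|_{(8)}^2\|M\|_{(4)}\|P\|_{(2)};\cA_n\big]\lesssim zW .
\end{equation*}
As in \eqref{eq:HS}, relation \eqref{eq:trdiff} gives
$\E[\|\Sigma_n'-\Sigma_n\|_{(2)}^2;\cA_n]\lesssim\sqrt z\,n\kappa^2$.
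Altogether,
\begin{equation}
\label{eq:close}
\E\big[\|\widehat Z-\widehat Z'\|^2;\cA_n\big]\lesssim\sqrt z\,W .
\end{equation}

By \eqref{eq:decomp}, the conditional mean of $\|Z-\widehat Z'\|^2$
given the design is at most
\begin{equation*}
3\Big(\tr R'+\|M\|_{(2)}\|P\|_{(2)}
+\|R'\|_\op\|\Sigma_n'\|_{(2)}^2/\kappa'^2\Big).
\end{equation*}
For fixed $z$ this has $L^{3/2}$ norm $O(W)$, so
$\E[\|Z-\widehat Z'\|^2;\cA_n^c]=o(W)$. We now apply Section
\ref{app:risk} to $\widehat Z'$ and use \eqref{eq:close}. The left side
of \eqref{eq:risk} is then at most $(O(z^{1/4})+o(1))W$. Since $z$ is
arbitrary and $\gamma\asymp1$, Theorem \ref{thm:risk} follows.
\proofend

\subsection{Proof of Corollary \ref{cor:ratio}}

The operator $R=\kappa^2(T+\kappa)^{-1}T_0(T+\kappa)^{-1}$ is
comparable, up to the factor $A$, with $\kappa^2T^b(T+\kappa)^{-2}$.
Hence $\tr R\gtrsim m\kappa^b$ and $\|R\|_\op\lesssim\kappa^b$. Let
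$e_k$ be the eigenfunctions of $T$. By Lemma \ref{lem:G}(a),
$\sum_{\lambda_k\geq t}e_k(x)^2\leq2G_t(x,x)/t\lesssim\cN_1(t)$. Thus,
for almost all $x$,
\begin{equation*}
R(x,x)\lesssim\sum_k\min(\lambda_k,\kappa)^be_k(x)^2
\lesssim\int_0^\kappa t^{b-1}\cN_1(t)\dd t\lesssim m\kappa^b,
\end{equation*}
because $b>1/p$. So $\|R\|_*\lesssim\tr R=\E\|g\|^2$, and
\eqref{eq:ratio} follows from \eqref{eq:risk}.

For a field with exponent $p_0$ take $b=p_0/p$. In the periodic model
the comparison of $T_0$ with $T^b$ is immediate. On the cube, with
$b\leq1$, it follows by tensorization from the interpolation identity
$[L^2,H^{p/2}]_b=H^{p_0/2}$ on $[0,1]$. Finally, in the periodic model
both sides of \eqref{eq:ratio} are unchanged if a fixed function is
replaced by a uniform random translate of it. For this translate $T_0$
is diagonal with entries $|z_k|^2$. \proofend

\subsection{Proof of Theorem \ref{thm:lattice}}

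For $k\in{\mathbb Z}^2$ put $\bar k_i:=\max(1,|k_i|)$ and
$r(k):=\bar k_1\bar k_2$. The periodic kernel with Fourier coefficients
$r(k)^{-2}$ has a reproducing kernel Hilbert space which embeds
continuously in $\cH$. So a constant multiple of the OU kernel
dominates it, and it suffices to treat this periodic kernel.

Let $\Lambda\subset{\mathbb Z}^2$ be the dual lattice, which has index
$n$. The observations reveal one linear combination of the Fourier
coefficients in each coset of $\Lambda$. A coset with total variance
$Y=\sum r(k)^{-2}$ contributes
\begin{equation*}
Y-Y^{-1}\sum r(k)^{-4}\geq Y-\max r(k)^{-2}
\end{equation*}
to the IMSPE. Choose in each coset a leader with minimal $r$, and let
$D(t)$ be the number of non-leaders with $r(k)\leq t$. Then
$\imspe\geq D(t)/t^2$ for all $t$, and
\begin{equation}
\label{eq:alias}
\imspe\geq\frac34\sum_{t=1,2,4,\ldots}\frac{D(t)}{t^2}.
\end{equation}

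Suppose first that some $h\in\Lambda\setminus\{0\}$ has
$r(h)\leq n^{0.95}$. The pairs $\{k,k+h\}$ with $|k_i|\leq\bar h_i$
form a forest with at least $r(h)$ edges in the set $\{r\leq4r(h)\}$.
Hence $D(4r(h))\geq r(h)$, and $\imspe\gtrsim n^{-0.95}$.

Suppose now that $r(h)>n^{0.95}$ for all $h\in\Lambda\setminus\{0\}$,
and let $n^{0.55}\leq t\leq n^{0.6}$. If $k\neq l$ are congruent,
$r(k),r(l)\leq t$ and $\bar k_1\leq\bar l_1$, then
$r(k-l)\leq4t\bar l_1/\bar k_1$. Thus $\bar l_1/\bar k_1>n^{0.35}/4$.
Since $n^{0.7}/16>t$ for large $n$, no coset has three elements with
$r\leq t$. So $D(t)$ is the number of congruent pairs in $\{r\leq t\}$.

Let $h\in\Lambda\setminus\{0\}$ with $|h_1|,|h_2|\leq t/2$. Both of its
coordinates are nonzero, since $r(h)>t$. For all integers $i,j$ with
$|i|\leq t/(2|h_2|)$ and $|j|\leq t/(2|h_1|)$, the points $(i,j-h_2)$
and $(i+h_1,j)$ form such a pair. Therefore
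\begin{equation*}
D(t)\geq\frac{t^2}8\sum_h\frac1{r(h)}
\geq\frac{t^2}{32}\sum_{a,b}
\frac{\#\{h\in\Lambda\setminus\{0\}:|h_1|\leq a,\ |h_2|\leq b\}}{ab},
\end{equation*}
where $a,b\leq t/2$ run over the powers of two. By the pigeonhole
principle the numerator is at least $ab/n-1$. There are
$\gtrsim(\ln n)^2$ pairs $(a,b)$ with $ab\geq2n$, so
$D(t)\gtrsim t^2(\ln n)^2/n$. The range of $t$ contains
$\gtrsim\ln n$ powers of two, and \eqref{eq:alias} gives the lower
bound. The last statement follows from Example \ref{ex:ou}. \proofend

\subsection{Calculations for the remark, the examples and Table
\ref{tab1}}
\label{app:ex}

\emph{Remark \ref{rem:trend}.}
Estimation of the trend adds $\|1-\sum_iL_i\|^2/M_n$ to the IMSPE,
where $M_n:={\mathbf 1}^\top(C_n+\zeta I)^{-1}{\mathbf 1}
\geq1/(\tr T+\bar\zeta)$. For $h\in\cH$ one has
\begin{equation}
\label{eq:native}
\Big\|h-\sum_iL_ih(x_i)\Big\|^2\leq\|\Sigma_n\|_\op\|h\|_\cH^2 .
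\end{equation}
By Lemma \ref{lem:large}, $\E\|\Sigma_n\|_\op\lesssim\sqrt m\,\kappa=o(v)$.
It remains to note that $1\in\cH$.

\emph{Example \ref{ex:noise}.}
For $\zeta=0$, relation \eqref{eq:N12} gives $\gamma\to1-1/p$. In the
setting of Corollary \ref{cor:ratio} we have $\E\|g\|^2\to0$. For
$Z\in\cH$, apply Theorem \ref{thm:risk} to the pure noise and
\eqref{eq:native} to the signal.

\emph{Example \ref{ex:smooth}.}
Let $b:=p_0/p$. Multiplying the true field by a constant, we may assume
that its spectral density $f_0$ satisfies $f_0(k)/f(k)^b\to1$ as
$\min_i|k_i|\to\infty$. This ratio is bounded, and by \eqref{eq:count}
in dimension $d-1$ the frequencies with a bounded coordinate are
negligible. Hence
\begin{equation*}
\frac{\E\|g\|^2}{1-\gamma}\sim
p\sum_k\frac{\kappa^2\lambda_k^b}{(\lambda_k+\kappa)^2}
\sim\Gamma\Big(b-\frac1p\Big)\Gamma\Big(2-b+\frac1p\Big)
\kappa^b\,\frac n{\varrho_p}.
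\end{equation*}
By \eqref{eq:count} and \eqref{eq:N12},
$\kappa^{1/p}\sim c\,\varrho_p(\ln n)^{d-1}/n$, with the same constant
$c$ for the working and the true model. Division by \eqref{eq:v0} for
the true model gives the stated limit.

\emph{Table \ref{tab1}.}
For the OU sheet, \eqref{eq:count} implies
\begin{equation*}
\sum_{k>n}\lambda_k\sim\prod_{i=1}^d\frac{2\alpha_i}{\pi^2}\cdot
\frac{(\ln n)^{2(d-1)}}{((d-1)!)^2\,n}\sim\frac4{\pi^2}\,v_0 .
\end{equation*}
This and Example \ref{ex:line} give the first row. On the line, passing
from step $2^{1-l}$ to step $2^{-l}$ adds $2^{l-1}$ points and reduces
the IMSPE by $\delta_{i,l}\sim\alpha_i2^{-l}/3$. The observations on
the sparse grid span the orthogonal sum of the tensor products of these
successive innovation spaces. Hence
\begin{equation*}
n\sim\frac{2^{r+1-d}r^{d-1}}{(d-1)!},\qquad
\imspe=\sum_{l_1+\ldots+l_d>r}\ \prod_{i=1}^d\delta_{i,l_i}
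\sim\prod_{i=1}^d\frac{\alpha_i}3\cdot\frac{2^{-r}r^{d-1}}{(d-1)!}.
\end{equation*}
Since $r\sim\ln n/\ln2$, formula \eqref{eq:sparse} follows.

\end{document}
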